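# Sharp Dimension Thresholds for the Reference Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a learned feature can be from the factor it should encode when the training data are image pairs with a common factor. Szabó et al. showed that a model can reproduce such data and still fail to disentangle the varying factor. We show that the failure can be complete, and determine when. Let the varying factor have dimension $d\ge2$ and the common factor dimension $m$. Prescribe any positive continuous joint density, with the correct marginals, for the varying factor and its feature. Independence is one choice. Smooth invertible models that reproduce the data approach this law in total variation if and only if $m\ge d$. On a compact factor space they attain it exactly with $m=d$ if and only if the space is parallelizable. The least $m$ that suffices for all compact factor spaces is $d+\sqrt{d/2}+O(1)$.

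## 1 Introduction

Two photographs of the same car share one factor, the car, and differ in another, the viewpoint. Such pairs are cheap to collect, and one would like to learn from them a separate feature for each factor. Szabó et al. (2017) identified an obstacle, which they named the *reference ambiguity*: nothing forces a model to use the same viewpoint coordinates for different cars. Their Proposition 1 says that if two viewpoints are equally likely, then some encoder reproduces the data without disentangling the viewpoint.

This leaves the size of the error open. A feature that is not perfectly disentangled could still be informative, especially if the encoder must be smooth and invertible. We therefore ask which joint laws of the true factor and its feature are compatible with a perfect fit.

We find that every positive continuous law with the correct marginals is compatible, provided the factor space is compact and the common factor has enough dimensions. In particular, the viewpoint feature can be exactly independent of the viewpoint. For approximate statements compactness is unnecessary, and the threshold is the dimension $d$ of the varying factor. For exact statements the threshold depends on topology, and we determine its worst case up to an additive constant.

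## 2 Related work

**Disentangling and identifiability.** Hyvärinen & Pajunen (1999) and Locatello et al. (2019) use measure-preserving maps to show that latent factors cannot be identified without supervision. Pairs identify the common factor (Szabó et al., 2017; Shu et al., 2020; von Kügelgen et al., 2021). Shu et al. also give a counterexample for the remaining factor. Brehmer et al. (2022) observe that a smoothly varying change of reference exists for vector-valued latents but not for real-valued ones. Xi & Bloem-Reddy (2023) describe indeterminacies through transport maps, and Li et al. (2026) find the same ambiguity in motion retargeting.

The closest recent result is due to Braun et al. (2026). For finitely many treatments, they characterize the counterfactual maps consistent with the data. For $d\ge2$ and no informative covariates, they show that any one point can be sent to any other, by a model that depends on the two points. We use a single model to prescribe the conditional law at all points simultaneously, and we determine the dimension this requires.

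**Random maps.** Kifer (1986), Quas (1991) and Jost et al. (2015) represent Markov kernels by random measurable, continuous or smooth maps. Jost et al. also obtain diffeomorphisms for certain small perturbations of a diffeomorphism. Our maps must preserve a measure and depend smoothly on a parameter of prescribed dimension and law. On a compact group, multiplication by a Haar-distributed element gives independence; this is the one-time pad. Our Lemma 1 is a version of the known approximation of couplings by cube permutations and volume-preserving diffeomorphisms (Brenier & Gangbo, 2003). The divergence-free frames in Section 3.3 come from Gromov (1986).

**Singularities and densities.** Algebraic maps that are flat and have fibers with rational singularities push smooth compactly supported measures to continuous densities (Aizenbud & Avni, 2016; Reiser, 2018). We need a criterion that is stable under smooth perturbations, and a bound on how often it fails. We obtain it by a rescaling induction of the kind used for uniform oscillatory estimates by Duistermaat (1974).

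## 3 Erasing a factor of variation

We use the model of Szabó et al., with smoothness imposed on every component.

**Data model.** The varying factor $v\sim\mu$ lies in a connected smooth $d$-manifold $V$ without boundary. The common factor $c\sim\nu$ lies in $\mathbb R^m$ and is independent of $v$. Both laws have smooth positive densities. An image is $x=f(v,c)$, where $f$ is a diffeomorphism onto the manifold of images. A training pair is $[f(v_1,c),f(v_2,c)]$, with $v_1,v_2,c$ independent.

**The encoder.** The encoder $\mathrm{Enc}=(N_v,N_c)$ is a diffeomorphism from the image manifold to $V\times\mathbb R^m$. It disentangles $v$ if $N_v(f(v,c))$ is a bijective function of $v$ alone.

**The decoder.** The decoder is $\mathrm{Dec}=\mathrm{Enc}^{-1}$, so reconstruction is perfect. Attribute transfer from $x_1$ to $x_2$ produces $\mathrm{Dec}(N_v(x_1),N_c(x_2))$.

### 3.1 The extent of the reference ambiguity

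**Definition 1.** A model *reproduces the data* if $[\mathrm{Dec}(v_1,c),\mathrm{Dec}(v_2,c)]$ has the law of a training pair. A law on $V\times V$ is *attained* if it is the law of $(v,N_v(f(v,c)))$ for such a model.

Call a smooth map $T:V\times\mathbb R^m\to V$ a *reference map* if every $T_c=T(\cdot,c)$ is a $\mu$-preserving diffeomorphism. The attained laws are exactly the laws of $(v,T(v,c))$. This reduction is standard, and we recall the argument.

Given $T$, the encoder $f(v,c)\mapsto(T(v,c),c)$ reproduces the data. Conversely, suppose a model reproduces the data, and write $\mathrm{Enc}\circ f=(T,h)$. This map and its inverse preserve the law of $((v_1,c),(v_2,c))$. By continuity, the second component of each is a function of $c$ alone. Hence $h$ and all $T_c$ are diffeomorphisms. Moreover, $T(v,c)$ has law $\mu$ and is independent of $h(c)$. So $T_c$ preserves $\mu$ for almost every $c$, and then for every $c$.

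**Definition 2.** A *coupling* is a law on $V\times V$ with both marginals $\mu$. A *target* is a coupling $\pi_k=k\,(\mu\otimes\mu)$ with $k$ continuous and strictly positive.

The target $k\equiv1$ is independence. Our main result is the following.

**Proposition 1.** *Let $d\ge2$ and let $\pi_k$ be any target.*

*(a) If $m<d$, every attained law is singular with respect to $\pi_k$. If $m\ge d$, then for every $\varepsilon>0$ some attained law equals $\pi_k$ on $K\times K$, where $K$ is compact and $\mu(K)>1-\varepsilon$. Its total variation distance from $\pi_k$ is therefore less than $2\varepsilon$.*

*(b) If $V$ is compact and some $m$ vector fields span every tangent space, then $\pi_k$ is attained. For compact $V$ and $m=d$, it is attained if and only if $V$ is parallelizable.*

*(c) If $V$ is compact and $m\ge d+\sqrt{d/2}+44$, then $\pi_k$ is attained. For every $d$ there is a compact $V$ on which no target is attained when $m\le d+\sqrt{d/2}-9/4$.*

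*(d) If $V$ is not compact, independence is not attained for any $m$.*

*Proof.* The existence claims follow by applying Proposition 2 to the seeds of Propositions 3 and 4 below. Here we prove the negative claims. Let $T$ be a reference map and put $s=m-d$.

If $m<d$, the set $T(v,\mathbb R^m)$ is $\mu$-null for every $v$. By Fubini's theorem, the $\sigma$-compact set of all pairs $(v,T(v,c))$ is $\pi_k$-null. This gives the claim in (a).

Next suppose that $T$ attains $\pi_k$, and that $V$ is compact or $k\equiv1$. For every compactly supported continuous $\varphi$,
$$\int\varphi(T(v,c))\,d\nu(c)=\int\varphi(w)k(v,w)\,d\mu(w).\tag{1}$$
This holds for almost every $v$, and hence for every $v$ by continuity. In case (d), let $v$ leave every compact set. Each $T_c$ is proper, so the left side tends to zero by dominated convergence. The right side stays equal to $\int\varphi\,d\mu$. This contradiction proves (d).

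Now let $V$ be compact. Suppose $D_cT(v,0)$ has rank $d-r$, so that its kernel has dimension $s+r$. Take a box at $c=0$ with sides $\delta$ along the kernel and $\delta^2$ along a complement. Its $\nu$-measure has order $\delta^{2d+s-r}$. Its image lies in a ball of radius $O(\delta^2)$, which has probability $O(\delta^{2d})$ by (1). Hence $r\le s$. It follows that
$$\text{the } m \text{ fields } u\mapsto\partial_{c_i}T(T_0^{-1}u,0)\text{ have rank at least } d-s\text{ everywhere.}\tag{2}$$
For $s=0$ they form a frame, which gives the necessity in (b).

For (c), let $s_0=\lfloor\sqrt{d/2}-9/4\rfloor$. By (a) we may assume $0\le s\le s_0$. Put $r=s_0+1$ and $n=2s_0+1$. Adding zero fields to (2) gives $d+s_0$ fields of rank greater than $d-r$ everywhere. The mod 2 Thom–Porteous formula (Porteous, 1971) says that the existence of such fields forces
$$\det\big(\mathrm w_{r+i-j}(V)\big)_{1\le i,j\le n}=0,\tag{3}$$
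where $\mathrm w_i$ are the Stiefel–Whitney classes.

Let $q$ be the least power of two greater than $3s_0+1$. Choose $\ell$ with $rn\le\ell<rn+q$ and $\ell+1\equiv r\pmod q$. Then $\ell\le2s_0^2+9s_0+2\le d$. Take $V=\mathbb{RP}^\ell\times(S^1)^{d-\ell}$. Its total class is $(1+\zeta)^{\ell+1}$, where $\zeta$ generates the cohomology of $\mathbb{RP}^\ell$. In degrees below $q$ this equals $(1+\zeta)^r$. Since $r+n-1<q$, the matrix in (3) is triangular with diagonal entries $\zeta^r$. Its determinant is $\zeta^{rn}\ne0$, a contradiction. ∎

With $k\equiv1$, attribute transfer fails completely. For independent images $x_i=f(v_i,c_i)$, the output is $f(T_{c_2}^{-1}T_{c_1}v_1,c_2)$. Given $v_1$ and $c_2$, it is an image of $c_2$ from a fresh random viewpoint. No learning algorithm can exclude this. The renderers $f$ and $\mathrm{Dec}$ generate the same data, even when $c$ is observed, and they assign independent viewpoints to a random image. A feature that is disentangled for one of them is independent of the viewpoint for the other.

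As a practical example, let the viewpoint be a camera direction in $S^2$ and let the car be described by $m$ Gaussian parameters. With one parameter, the feature of each viewpoint is confined to a curve. With two, the feature can be arbitrarily close to independent of the viewpoint, but never exactly so, because $S^2$ is not parallelizable. With three, every target is attained, because the projections of the coordinate vectors of $\mathbb R^3$ span each tangent plane.

The hypothesis of Szabó et al. always holds in our setting, since a continuous density is not injective when $d\ge2$. The restriction $d\ge2$ is needed. On $V=\mathbb R$ there are only two $\mu$-preserving diffeomorphisms, so $T_c$ cannot depend on $c$ (Brehmer et al., 2022).

### 3.2 Model construction

We first show that a small family of maps near the identity is enough to build every target.

**Definition 3.** A smooth map $F$ from an open subset of $\mathbb R^m$ to $V$ is *regular* at $c_0$ if, in a chart of $V$, there are a neighborhood $B$ of $c_0$, an integer $M$ and constants $C,\beta>0$ with the following property. For all smooth $\tilde F$ with $\|\tilde F-F\|_{C^M}\le1/C$ and all $\varphi\in C_c^\infty(B)$, the measure $\tilde F_\#(\varphi\,dc)$ has a density with $C^{0,\beta}$ norm at most $C\|\varphi\|_{C^M}$.

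A *seed* on a compact set $K\subset V$ is a reference map $g$ such that $g_0=\mathrm{id}$ and $a\mapsto g_a(v)$ is regular at $0$ for every $v\in K$.

Perturbations are measured on a fixed neighborhood of $c_0$. A cutoff shows that its choice is immaterial after shrinking $B$. We use three consequences of the definition.

1. Submersions are regular, and regularity is invariant under local diffeomorphisms of the source and target.
2. In a smooth family of maps, regularity is an open condition on the parameter and the point.
3. Let $F_v$ be a smooth family, regular on the support of $\varphi\in C_c^\infty$ for all $v\in K$. Then the densities of $(F_v)_\#(\varphi\,dc)$ are jointly continuous on $K\times V$. Indeed, compactness and a partition of unity make them uniformly Hölder. They are weakly continuous in $v$, so the Arzelà–Ascoli theorem applies.

We also use the theorem of Greene & Shiohama (1979) in this form: any two smooth positive probability densities on $\mathbb R^n$ are related by a diffeomorphism.

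For a complete metric on $V$, the complement $\Omega$ of the cut locus of a point has full measure. It is diffeomorphic to an open star-shaped set, hence to $\mathbb R^d$. We may thus identify $(\Omega,\mu)$ with the open unit cube with Lebesgue measure. Let $G$ be the group of maps joined to the identity by a smooth path of $\mu$-preserving diffeomorphisms.

**Lemma 1.** *Every coupling $\pi$ is a weak limit of finite mixtures of the laws $(\mathrm{id},S)_\#\mu$ with $S\in G$.*

*Proof.* Divide $\Omega$ into $n^d$ equal cubes $Q_i$. By Birkhoff's theorem, the matrix $n^d\pi(Q_i\times Q_j)$ is a mixture of permutation matrices. Letting $n\to\infty$, it suffices to realize each permutation of the cubes by an element of $G$, up to a set of arbitrarily small measure. Exchanges of adjacent cubes generate all permutations, so we treat one exchange.

Write the union of the two cubes as $(-1,1)^d$, with common face $y_1=0$. The half-turn $(y_1,y_2,y')\mapsto(-y_1,-y_2,y')$ exchanges them. Put $E=(1-y_1^2)(1-y_2^2)$ and $Z=(\partial_2E,-\partial_1E,0)$. For $0<E<1$, the orbits of $Z$ are the level curves of $E$ and have a smooth period $\tau(E)$. The half-turn commutes with the flow and has order two on each orbit, so it is the shift by half a period.

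For $\chi\in C_c^\infty((0,1)\times(-1,1)^{d-2})$, the field $\frac12\chi(E,y')\tau(E)Z$ is compactly supported and divergence-free. Its time-one map equals the half-turn wherever $\chi=1$. This set can have almost full measure in the box. ∎

**Proposition 2.** *Let $d,m\ge2$ and suppose there is a seed on $K$. Then every target agrees on $K\times K$ with an attained law.*

*Proof.* **A regular family that visits many maps.** Choose $\eta>0$ so that $a\mapsto g_a(v)$ is regular for $|a|<\eta$ and $v\in K$. Let $D=\mathbb R\times(-1,1)^{m-1}$, and define
$$a(t,y)=\eta'\big((2+y_1)\cos2\pi t-2,\ (2+y_1)\sin2\pi t,\ y_2,\dots,y_{m-1}\big).$$
For small $\eta'$, this is a local diffeomorphism from a neighborhood of $\overline D$ into the ball $|a|<\eta$. It has period one in $t$, and $a(0,0)=0$.

The space $C(K,V)$ is separable. We can therefore choose $S_1,S_2,\ldots\in G$ such that every tail of the sequence $S_j^{-1}|_K$ is uniformly dense in $\{S^{-1}|_K:S\in G\}$. Join $S_j$ to $S_{j+1}$ by a smooth path $\gamma_j:\mathbb R\to G$ that is constant on $(-\infty,0]$ and on $[1,\infty)$. Consider
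$$(t,y)\mapsto\gamma_j\big(\sigma+\epsilon(t-t_0)\big)\big(g_{a(t,y)}(v)\big).$$
For $\epsilon=0$ this map is regular at $(t_0,y_0)$, for all $\sigma,t_0\in[0,1]$, $y_0\in[-1,1]^{m-1}$ and $v\in K$. By openness and compactness, the same holds for $|\epsilon|\le\epsilon_j$, for some $\epsilon_j>0$. Periodicity extends this to all $t_0$.

Build a smooth path $\gamma:\mathbb R\to G$ as follows. It equals $S_1$ for $t\le0$. It rests at $S_j$ on $[t_j-1,t_j+1]$, for increasing integers $t_j$. Between rests it traverses $\gamma_j$ at a constant speed at most $\epsilon_j$. Put
$$\Phi_{(t,y)}=\gamma(t)\circ g_{a(t,y)}.$$
For $v\in K$, the map $z\mapsto\Phi_z(v)$ is regular throughout $D$. For a probability density $\rho\in C_c^\infty(D)$, let $k_\rho(v,\cdot)$ be the $\mu$-density of $\Phi_z(v)$ when $z\sim\rho$. It is continuous on $K\times K$.

**A class of residuals.** If $K=V$, let $\mathcal H$ be the set of densities of targets. Otherwise, let $\mathcal H$ consist of the positive continuous $h$ on $K\times K$ with
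$$\max_v\int_Kh(v,w)\,d\mu(w)<1,\qquad\max_w\int_Kh(v,w)\,d\mu(v)<1,\qquad\iint_{K\times K}h>2\mu(K)-1.\tag{4}$$
The restriction of $k$ belongs to $\mathcal H$. Indeed, its row and column integrals over $V$ are at most one by Fatou's lemma, and $k$ is positive outside $K\times K$.

If $h\in\mathcal H$ and $k_\rho$ is uniformly close enough to $h$, then $2h-k_\rho\in\mathcal H$. For $K\ne V$ this holds because $\mathcal H$ is open. For $K=V$ it holds because $k_\rho$ is the density of a coupling.

Each $h\in\mathcal H$ extends to the density of a coupling that is continuous near $K\times K$. Only $K\ne V$ needs an argument. Extend $h$ continuously to a compact neighborhood $K'$ on which positivity and (4) persist, with $e=1-\mu(K')>0$. Use the value $(1-\int_{K'}h(v,\cdot)\,d\mu)/e$ on $K'\times(V\setminus K')$, and the analogous value on the transposed block. On the last block use $(\iint_{K'\times K'}h-2\mu(K')+1)/e^2$. All row and column integrals then equal one.

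**Uniform approximation.** We claim that every $h\in\mathcal H$ is a uniform limit of kernels $k_\rho$, with $\rho$ supported in any prescribed region $\{t>J\}$.

Let $\pi$ be the coupling just constructed. Take a smooth probability density $\varphi$ on $\mathbb R^m$ with small support near $0$. Let $P(v,\cdot)$ be the $\mu$-density of $g_a(v)$ for $a\sim\varphi$. It is continuous and compactly supported on $K\times V$. Lifting $\varphi$ through $a(t,y)$ to a neighborhood of $(t_j,0)$ gives a density on $D$ whose kernel is
$$P(v,S_j^{-1}w).\tag{5}$$

If the support of $\varphi$ is small enough, then $\int P(v,u)P(w,u')\,d\pi(u,u')$ is uniformly close to $h(v,w)$. The integrands form a compact subset of $C_b(V\times V)$. By Lemma 1, this integral is uniformly close to a finite mixture of the functions
$$\int P(v,u)P(w,Su)\,d\mu(u)=\int P(v,S^{-1}g_bw)\,\varphi(b)\,db,\qquad S\in G.$$
Riemann sums in $b$ give finite mixtures of $P(v,R^{-1}w)$ with $R=g_b^{-1}S\in G$. Each of these is uniformly close to (5) for arbitrarily large $j$. This proves the claim.

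**Exact matching.** Choose probability densities $\tau_j\in C_c^\infty(D)$ with locally finite supports, such that the sets $\{\tau_j>0\}$ cover $D$. Start with $h_0=k|_{K\times K}$. Given $h_{j-1}\in\mathcal H$, the claim provides a density
$$\rho_j=(1-\lambda_j)\rho_j'+\lambda_j\tau_j,\qquad 0<\lambda_j<1,\qquad\operatorname{supp}\rho_j'\subset\{t>j\},$$
such that $\|k_{\rho_j}-h_{j-1}\|_\infty\le2^{-j}$ and $h_j=2h_{j-1}-k_{\rho_j}\in\mathcal H$. The $h_j$ are uniformly bounded, and
$$h_0=\sum_{i\le j}2^{-i}k_{\rho_i}+2^{-j}h_j.$$
Hence $h_0=\sum_i2^{-i}k_{\rho_i}$. The sum $\rho=\sum_i2^{-i}\rho_i$ is locally finite, so it is a smooth positive probability density on $D$. By Greene–Shiohama, some diffeomorphism $\Theta:\mathbb R^m\to D$ sends $\nu$ to $\rho$. The reference map $T_c=\Phi_{\Theta(c)}$ has the required law. ∎

### 3.3 Seeds from spanning fields

Let $p$ be the density of $\mu$ in a chart. For a bivector field $B$, the formula
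$$(\operatorname{Div}B)^i=p^{-1}\sum_j\partial_j(pB^{ij})$$
defines a vector field that is divergence-free for $\mu$ and does not depend on the chart. For $j\ne i$ and a cutoff $\chi$, the choice $B=\chi p^{-1}v^j\,\partial_i\wedge\partial_j$ gives $p^{-1}\partial_i$ on the interior of $\{\chi=1\}$. We call these the *local fields*.

**Proposition 3.** *Let $m\ge d\ge2$. There is a seed on every compact $K\subset\Omega$. If $V$ is compact and $m$ vector fields span its tangent spaces, there is a seed on $V$.*

*Proof.* It suffices to find compactly supported divergence-free fields $X_1,\dots,X_m$ that span over $K$. If $g_a$ is the time-one map of $\sum a_iX_i$, then $a\mapsto g_a(v)$ is a submersion at $0$. For $K\subset\Omega$, use $d$ local fields and $m-d$ zero fields.

For the second claim, suppose first that $m=d=2$. Then $V$ is a torus, and we use $p^{-1}\partial_1,p^{-1}\partial_2$ in angle coordinates.

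Otherwise we use convex integration (Gromov, 1986, §2.4), which states the following. Let $\mathcal R$ be an open set of 1-jets of sections of a vector bundle $E$. Consider the affine spaces $\{j+\xi\otimes e:e\in E_v\}$, where $j$ is a jet at $v$ and $\xi\ne0$ is a covector. Suppose that every connected component of the intersection of $\mathcal R$ with such a space has the whole space as its convex hull. If $\mathcal R$ has a continuous section, then some smooth section of $E$ has all its 1-jets in $\mathcal R$.

Take $E=(\Lambda^2TV)^m$, and let $\mathcal R$ require that $\operatorname{Div}B_1,\dots,\operatorname{Div}B_m$ span. The operator $\operatorname{Div}$ is a surjective bundle map on 1-jets, so the given spanning fields lift to a section of $\mathcal R$.

Along one of the affine spaces, each $\operatorname{Div}B_i$ changes by an arbitrary vector of $\ker\xi$. In a suitable basis, the last row of the resulting $d\times m$ matrix is fixed and the other rows are free. If the last row is zero, the intersection is empty. Otherwise, column operations reduce the condition to full rank of a free $(d-1)\times(m-1)$ block. For $m>d$ the excluded set has codimension at least two, so its complement is connected, open and dense. For $m=d\ge3$ the components are the two signs of the determinant, and each has full convex hull. The theorem applies. ∎

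### 3.4 Seeds with singularities

For part (c) we must allow $a\mapsto g_a(v)$ to lose rank. We control its singularities through their second and third derivatives.

Say that a real smooth function $\psi$ on $\mathbb R^N$ has *decay* $\alpha$ at a point if, for some $M$ and $C$,
$$\Big|\int e^{i\Lambda\tilde\psi}\varphi\Big|\le C\Lambda^{-\alpha}\|\varphi\|_{C^M}$$
for all $\Lambda\ge1$, all smooth $\varphi$ supported sufficiently near the point, and all smooth $\tilde\psi$ with $\|\tilde\psi-\psi\|_{C^M}\le1/C$. As with regularity, the constants can be chosen uniformly over a compact family of functions and points.

Let $H$ and $\Gamma$ be the second and third derivatives of $\psi$ at the point. Call a pair of subspaces $U\subset W\subset\ker H$ *admissible* if $\Gamma(U,W,W)=0$. Define
$$\alpha(\psi)=\min_{(U,W)\text{ admissible}}\Big(\frac N2-\frac{\dim W}6-\frac{\dim U}3\Big).$$

**Lemma 2.** *The function $\psi$ has decay $\alpha$ for every $\alpha<\alpha(\psi)$.*

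*Proof.* Let the point be $0$. If $D\psi(0)\ne0$, integration by parts gives every decay. The claim is trivial for $\alpha\le0$, and hence for $N=0$. We assume $D\psi(0)=0$ and use induction on $N$.

*Case 1: $H$ has rank $l>0$.* Choose coordinates $(y,z)$ with $\ker H=\{y=0\}$. For $\tilde\psi$ near $\psi$, let $y(z)$ be the small solution of $\partial_y\tilde\psi=0$, and put $\tilde\psi_1(z)=\tilde\psi(y(z),z)$. The Morse lemma with parameters turns $\tilde\psi$ into the sum of $\tilde\psi_1(z)$ and a fixed nondegenerate quadratic form in $y$. Integration in $y$ therefore gives
$$\Lambda^{-l/2}e^{i\Lambda\tilde\psi_1(z)}\varphi_1(z,\Lambda).$$
For each $M$ there is an $M'$ with $\|\varphi_1(\cdot,\Lambda)\|_{C^M}\le C\|\varphi\|_{C^{M'}}$, uniformly in $\Lambda$ and in a $C^{M'}$ neighborhood of $\psi$. The function $\tilde\psi_1$ depends continuously on $\tilde\psi$ in these norms.

For $\psi$ itself, $y(z)=O(|z|^2)$. So $\psi_1$ has zero Hessian and third derivative $\Gamma|_{\ker H}$. Thus $\alpha(\psi)=l/2+\alpha(\psi_1)$, and induction applies.

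*Case 2: $H=0$ and $U_0=\{z:\Gamma(z,\cdot,\cdot)=0\}\ne0$.* Let $Y$ be a complement of $U_0$. Adding $U_0$ to both members of an admissible pair in $Y$ shows that $\alpha(\psi|_Y)\ge\alpha(\psi)$. On nearby slices parallel to $Y$, the phase is a small perturbation of $\psi|_Y$. Apply induction on each slice and integrate over $U_0$.

*Case 3: $H=0$ and $U_0=0$.* The pair $(0,\mathbb R^N)$ shows that $\alpha<N/3$. Let $\varphi$ be supported in the closed ball $B$ of radius $\eta$. There is $\kappa\in(0,1]$, depending only on $\Gamma$, such that
$$|D^2\tilde\psi(z)-D^2\tilde\psi(z')|\ge2\kappa|z-z'|\qquad(z,z'\in B)$$
whenever $\eta$ and the perturbation are small. Let $z_*$ minimize $|D^2\tilde\psi|$ on $B$, with minimum $\sigma$. The triangle inequality gives
$$|D^2\tilde\psi(z)|\ge\max(\sigma,\kappa|z-z_*|)\qquad(z\in B).\tag{6}$$

Put $\delta_0=\max(\sigma,\Lambda^{-1/3})$. We may assume $\delta_0\le\eta$, since $\sigma$ is small with the perturbation and bounded $\Lambda$ are harmless. Use a dyadic partition of unity to split the integral. There is a central piece $|z-z_*|\le2\delta_0$, of scale $\delta=\delta_0$. The other pieces lie in $\delta/2\le|z-z_*|\le2\delta$, with $\delta=2^j\delta_0\le4\eta$ and $j\ge1$. If $\delta_0=\Lambda^{-1/3}$, the central piece is $O(\Lambda^{-N/3}\|\varphi\|_\infty)$ and we set it aside.

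On each remaining piece substitute $z=z_*+\delta y$. The frequency becomes $\Lambda\delta^3\ge1$, and the phase becomes
$$\psi_\delta(y)=\delta^{-3}\big(\tilde\psi(z_*+\delta y)-\tilde\psi(z_*)\big).$$
The new amplitude has $C^M$ norm $O(\|\varphi\|_{C^M})$. By (6), $|D^2\psi_\delta|\ge\kappa/2$ on its support. For any fixed $M\ge3$, the function $\psi_\delta$ is within $O(\eta+\|\tilde\psi-\psi\|_{C^M})$, in $C^M(\{|y|\le3\})$, of
$$P(y)=\ell\cdot y+\tfrac12H'(y,y)+\tfrac16\Gamma(y,y,y).$$
Here $\ell=D\psi_\delta(0)$ and $H'=D^2\psi_\delta(0)$, so $|H'|=\sigma/\delta\le1$.

If $|\ell|$ exceeds a constant depending on $\Gamma$, integration by parts gives every decay uniformly. The remaining pairs $(P,y)$ with $|y|\le2$ and $|D^2P(y)|\ge\kappa/4$ form a compact family that does not depend on $\eta$. A pair of subspaces admissible for $P$ at $y$ is admissible for $\psi$ at $0$. So each member of the family has decay $\alpha$, by Case 1 or by the noncritical case.

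Fix uniform constants for this family, and then take $\eta$ and the perturbation small enough. A further partition into boundedly many parts bounds each piece by $C\delta^N(\Lambda\delta^3)^{-\alpha}\|\varphi\|_{C^M}$. The dyadic sum is $O(\Lambda^{-\alpha}\|\varphi\|_{C^M})$ because $N>3\alpha$. ∎

We now count the singularities to which this estimate does not give enough decay.

**Lemma 3.** *Let $s=m-d\ge1$. In the space of 3-jets of maps $F:(\mathbb R^m,0)\to(\mathbb R^d,0)$ there is a semialgebraic set, of codimension at least $2s^2-87s$, such that every $F$ with 3-jet outside it is regular at $0$.*

*Proof.* Suppose $DF(0)$ has rank $d-r$, and put $n=s+r$. This condition has codimension $rn$. For $r=0$, the map is a submersion. For $r\ge s$ we discard all such jets, since $rn\ge2s^2$. Assume $1\le r<s$.

**Normal form.** Linear changes of coordinates, chosen semialgebraically in $DF(0)$, give $F(y,z)=(y+F_1,F_2)$, where $z\in\mathbb R^n$ and $F_1,F_2$ have no constant or linear terms. Taking $y+F_1$ as the new $y$ gives
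$$F(y,z)=(y,\Psi(y,z)),\qquad\Psi(0,z)=\tfrac12Q(z,z)+\tfrac16R(z,z,z)+O(|z|^4)\in\mathbb R^r.$$
Here $Q=D_z^2F_2(0)$, and $R$ is $D_z^3F_2(0)$ plus a polynomial in the second derivatives of the original map. For fixed $DF(0)$, the map from 3-jets to $(Q,R)$ is thus a polynomial submersion. We may count the remaining codimension in the variables $(Q,R)$.

**A criterion for regularity.** Let $\psi(z,\theta)=\theta\cdot\Psi(0,z)$ on $\mathbb R^n\times\mathbb R^r$. We claim that $F$ is regular if $\alpha(\psi)>r$ at every point $(0,\theta_0)$ with $\theta_0\ne0$. Since $\alpha(\psi)\in\frac16\mathbb Z$, Lemma 2 then gives decay $r+\frac1{12}$ at all these points.

After a change of source coordinates near the identity, a perturbation of $F$ has the form $(y,\tilde\Psi)$ with $\tilde\Psi$ near $\Psi$. Decompose the image of $\varphi\,dy\,dz$ into dyadic frequency bands in its last $r$ coordinates. Apart from a uniformly smooth low-frequency term, the pieces are
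$$p_\Lambda(y,\omega)=\Big(\frac\Lambda{2\pi}\Big)^r\iint e^{i\Lambda\theta\cdot(\tilde\Psi(y,z)-\omega)}\varphi(y,z)\chi(\theta)\,dz\,d\theta,$$
where $\Lambda=2^j$ and $\chi$ is supported in $\frac12\le|\theta|\le2$.

For $(y,\omega)$ in a small fixed ball, the phase is a small perturbation of $\psi$. A finite cover of the support of $\chi$ gives
$$|p_\Lambda|+\Lambda^{-1}|\nabla p_\Lambda|\le C\Lambda^{-1/12}\|\varphi\|_{C^M}.$$
The sum is therefore uniformly Hölder on this ball. If the support of $\varphi$ and the perturbation are small enough, the image measure is supported in the concentric ball of half the radius. This proves the claim.

**Jets that fail the criterion.** At $(0,\theta_0)$, the Hessian of $\psi$ has kernel $\ker(\theta_0\cdot Q)\times\mathbb R^r$. The third derivative, evaluated on vectors $(z_i,\vartheta_i)$, is
$$\theta_0\cdot R(z_1,z_2,z_3)+\vartheta_1\cdot Q(z_2,z_3)+\vartheta_2\cdot Q(z_1,z_3)+\vartheta_3\cdot Q(z_1,z_2).\tag{7}$$
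If $\alpha(\psi)\le r$, there is an admissible pair with $\dim W+2\dim U\ge3s$. Adding the vector $(0,\theta_0)$ to both spaces preserves admissibility, so we assume it lies in $U$.

Let $U'\subset W'$ be the projections of $U$ and $W$ to $\mathbb R^n$, with dimensions $u\le w$. Let $A=\{\vartheta:(0,\vartheta)\in U\}$ have dimension $a\ge1$. Put $b=r-a$ and $t=s-r$. Since $\dim W\le w+r$ and $\dim U=u+a$,
$$3t+2b\le w+2u\le3w.\tag{8}$$

Choose a linear section $z\mapsto(z,Lz)$ of $W\to W'$ that maps $U'$ into $U$. By subtracting its component in $A$, we may assume $L$ takes values in $A^\perp$. For fixed $(A,\theta_0,W',U',L)$, admissibility imposes three groups of linear equations on $(Q,R)$.

1. The form $\theta_0\cdot Q$ has $W'$ in its kernel. This gives $w(n-w)+w(w+1)/2$ equations.
2. The form $\vartheta\cdot Q$ vanishes on $W'\times W'$ for all $\vartheta\in A$. This gives $(a-1)w(w+1)/2$ further equations.
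3. The expression (7) vanishes for $z_1\in U'$, $z_2,z_3\in W'$ and $\vartheta_i=Lz_i$. This determines at least $uw^2/6$ distinct coefficients of $\theta_0\cdot R$ in terms of $Q$.

These equations are independent. Rescaling $\theta_0$ and $L$ together does not change them, so we take $|\theta_0|=1$. The choices of $A$, $\theta_0$, $W'$, $U'$ and $L$ then have dimensions $ab$, $a-1$, $w(n-w)$, $u(w-u)$ and $bw$. The failing $(Q,R)$ with given $a,u,w$ thus lie in a semialgebraic set of codimension at least
$$E=\tfrac12aw^2+\tfrac16uw^2-a-ab-uw-bw.$$

We have $2s^2-rn=3at+3bt+2t^2$. From (8), $b+3t\le3w$ and
$$bw+3bt+2t^2\le\tfrac12(2b+3t)(w+2u)\le\tfrac12(w+2u)^2\le\tfrac12w^2+4uw.$$
Consequently
$$rn+E-2s^2\ge(a-1)\big(\tfrac12w^2-3w-1\big)-(3w+1)+u\big(\tfrac16w^2-5w\big).$$
The two quadratics in $w$ have minima $-11/2$ and $-75/2$. Since $a<s$ and $u\le w<2s$, the right side is at least $-(\frac{11}2+6+75)s>-87s$. Take the finite union over $r,a,u,w$. ∎

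**Proposition 4.** *If $V$ is compact, $d\ge2$ and $m\ge d+\sqrt{d/2}+44$, there is a seed on $V$.*

*Proof.* Finitely many local fields span a vector space $\mathcal X$ of divergence-free fields whose values fill every tangent space. For each multi-index $I\in\mathbb N^m$ with $1\le|I|\le3$, choose $X_I\in\mathcal X$. Let $g_a$ be the time-one map of $\sum_Ia^IX_I$. This is a reference map with $g_0=\mathrm{id}$.

In a chart, the Taylor coefficient of $a^I$ in $g_a(v)-v$ is $X_I(v)$ plus terms that involve only fields $X_J$ with $|J|<|I|$. The map from $(v,(X_I))$ to this 3-jet is therefore a submersion. By Lemma 3, the pairs for which regularity fails lie in finitely many submanifolds of codimension at least $2s^2-87s$. This exceeds $d$ when $s\ge\sqrt{d/2}+44$. Their projection to the space of tuples $(X_I)$ then has measure zero, and almost every tuple gives a seed. ∎

## 4 Conclusions

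The reference ambiguity can make a feature exactly independent of its factor, even when the model is smooth, invertible and fits the data perfectly. More generally, it can produce any positive continuous coupling. The threshold for doing so approximately is $m=d$. The threshold for doing so exactly on every compact factor space is $d+\sqrt{d/2}+O(1)$, and $m=d$ suffices precisely on the parallelizable ones.

We have not optimized the additive constant, and we do not determine the exact threshold for each individual manifold. The construction gives no derivative bounds that are uniform in $c$. The results describe what the data permit, and leave open which of these solutions a given training procedure selects.
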